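# Uniformly dominating ridge-type covariance matrix estimators of the multivariate normal distribution with an arbitrary target

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the mean squared error of the $\ell_2$-penalized covariance matrix estimator of the zero-mean multivariate normal distribution. This estimator is known to improve on the sample covariance matrix if the dimension $p$ is below the sample size $n$, the target is a small enough multiple of the identity, and the penalty parameter is tailored to the unknown covariance matrix. We remove all three restrictions. For every $n$, $p$ and nonnegative definite target, a closed-form, data-driven penalty parameter gives a strictly smaller mean squared error at every positive definite covariance matrix. For $p>n$ the estimator is understood as the (singular) root of its estimating equation. No constant penalty parameter has this property if $n\ge3$. A second rule is also uniformly superior, and asymptotically matches the best penalty parameter below the target's inverse squared spectral norm. The latter property requires an effective rank that outgrows $\log^4 n$, and either an average variance slightly above the target's norm or a target whose scale is tuned too.

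**Keywords** Dominance · Mean squared error · Multivariate normal distribution · Oracle inequality · Shrinkage target

## 1 Introduction

Let $S=\frac1n\sum_{i=1}^nY_iY_i^\top$ be the sample covariance matrix of independent observations $Y_i\sim\mathcal N(0_p,\Sigma)$, with $\Sigma\succ0$. Van Wieringen and Leday (2024) estimate $\Sigma$ by the maximizer $\widehat\Sigma(\lambda,T)$ of

$$-\log|X|-\operatorname{tr}(X^{-1}S)-\tfrac12\lambda\|X-T\|_F^2,\qquad X\succ0, \tag{1}$$

with penalty parameter $\lambda\ge0$ and non-random target $T\succeq0$. We ask whether $\lambda$ can be chosen, without knowledge of $\Sigma$, such that penalization always lowers the mean squared error $\mathrm{MSE}(\widehat\Sigma)=\mathbb E\|\widehat\Sigma-\Sigma\|_F^2$.

The closest result is Proposition 3 of van Wieringen and Leday (2024). It assumes $p<n$ and $T=\alpha I$, with $\alpha$ below a bound that depends on $\Sigma$. It concludes that some $\lambda>0$, again dependent on $\Sigma$, improves on $S$. Theobald (1974) and van Wieringen (2017) give statements of the same kind for ridge regression and for the ridge precision matrix estimator. These do not single out one estimator that is better at all parameter values. In regression that step was taken by Strawderman (1978) and Casella (1980).

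The inadmissibility of $S$ itself is classical. Already $nS/(n+2)$ has a smaller MSE, and James and Stein (1961) and Haff (1980) treat invariant losses. Ledoit and Wolf (2004) and Kubokawa and Inoue (2014) justify linear shrinkage asymptotically. For $T=0$, problem (1) is the Lagrangian form of the inverse Stein estimator of Yue et al. (2024). We know of no uniform dominance result for (1) with a nonzero target. The difficulty is that the estimator is defined implicitly, need not commute with $S$, and may be pulled towards a matrix far from $\Sigma$.

In this work we prove such a result. We first show that the estimating equation has a unique root over the range of penalty parameters that we use. We then extend the criterion of van Wieringen and Leday to all targets and dimensions, and find that constant penalty parameters cannot dominate when $n\ge3$. The main result, Proposition 4, gives a data-driven one that does. Finally, we combine dominance with an oracle inequality. All proofs are in the Supplementary Material that follows the conclusion.

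Throughout, $\|\cdot\|$ is the spectral norm, $x_+=\max(x,0)$, and $\tau_j=\operatorname{tr}(\Sigma^j)$. In this notation $\mathrm{MSE}(S)=(\tau_1^2+\tau_2)/n$.

## 2 The estimating equation

The stationary points of (1) solve

$$X+\lambda X(X-T)X=S. \tag{2}$$

Although (1) is not concave, this equation is well behaved under moderate penalization.

**Lemma 1** *Let $T\succeq0$, $\lambda\ge0$ and $\lambda\|T\|^2<1$. For every symmetric $S$, equation (2) has exactly one symmetric root $X(S)$, which is smooth in $(S,\lambda,T)$. Moreover, for $S,S'\succeq0$:*

(i) *$X(S)\succeq0$, and $X(S)$ is the unique maximizer of (1) if $S\succ0$;*

(ii) $\|X(S)\|\le\max(\|S\|,\|T\|)$;

(iii) $\|X(S)-X(S')\|_F\le2\|S-S'\|_F$.

From here on $\widehat\Sigma(\lambda,T)$ denotes this root. For $p\le n$ it is the estimator of van Wieringen and Leday. For $p>n$ the function (1) is unbounded. The root is then singular, and is the limit of the maximizers computed from $S+\varepsilon I$ as $\varepsilon\downarrow0$.

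## 3 Mean squared error

We start with non-random penalty parameters. Define

$$
\begin{aligned}
B&=n^{-2}\{(\tau_1^2+\tau_2)\Sigma+(2n+2)\tau_1\Sigma^2+(2n+4)\Sigma^3\},\\
a_2^*&=n^{-3}\{\tau_1^4+(5n+6)\tau_1^2\tau_2+(n^2+4n+5)\tau_2^2\\
&\qquad\quad+(2n^2+10n+16)\tau_1\tau_3+(3n^2+17n+20)\tau_4\}.
\end{aligned}
$$

**Proposition 2** *For all $n$, $p$ and $T\succeq0$, as $\lambda\downarrow0$,*

$$\mathrm{MSE}[\widehat\Sigma(\lambda,T)]=\mathrm{MSE}(S)-2\lambda[a_2^*-\operatorname{tr}(BT)]+\mathcal O(\lambda^2).$$

*Hence all small $\lambda>0$ improve on $S$ if $\operatorname{tr}(BT)<a_2^*$, and all are worse than $S$ if $\operatorname{tr}(BT)>a_2^*$.*

For $T=\alpha I$ the criterion reads $\alpha<a_2^*/\operatorname{tr}(B)$. Here $\operatorname{tr}(B)$ is the constant $a_1$ of van Wieringen and Leday. Their printed $a_2$ needs a correction, as $a_2^*-a_2=n^{-3}[\tau_1^4-(7n+4)\tau_1\tau_3]$. For instance, if $p=1$ and $\Sigma=1$, chi-square moments give $\mathbb E(S^4-S^3)=6(n+2)(n+4)/n^3=a_2^*$.

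How small $\lambda$ must be depends on $\Sigma$, and this cannot be avoided.

**Proposition 3** *Let $n\ge3$, and fix $\lambda>0$ and $T\succeq0$. There is a $\Sigma\succ0$ at which every estimator that is a nonnegative definite root of (2) has a larger MSE than $S$.*

## 4 Uniform dominance

The penalty parameter must therefore depend on the data. We take

$$\hat\lambda_c=\frac cn\,\frac{[\operatorname{tr}(S)-p\|T\|]_+}{(\|S\|+2\|T\|)^3}. \tag{3}$$

Since $\operatorname{tr}(S)\le n\|S\|$, we have $\hat\lambda_c\max(\|S\|,\|T\|)^2\le c$. Lemma 1 thus applies when $c<1$.

**Proposition 4** *Let $n,p\ge1$, $T\succeq0$ and $0<c\le1/400$. Then, for every $\Sigma\succ0$,*

$$\mathrm{MSE}(S)-\mathrm{MSE}[\widehat\Sigma(\hat\lambda_c,T)]\ \ge\ \frac{\operatorname{tr}(\Sigma)}{10n}\,\mathbb E[\hat\lambda_c\operatorname{tr}(S^3)]\ >\ 0 .$$

The target may have any size, rank and eigenvectors, and one rule serves all $\Sigma$. The rule penalizes only when the average sample variance exceeds $\|T\|$. For an excessive target this is a rare event and the gain is tiny. Part of the content of the proposition is that even then the rare penalization helps on average.

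In general the threshold $p\|T\|$ in (3) cannot be lowered. In one dimension it is the exact boundary for all rules.

**Proposition 5** *Let $p=1$ and $T>0$. Let $\hat\lambda\ge0$ be any statistic, and let the estimator $X$ be a nonnegative root of (2) with $\lambda=\hat\lambda$. If $\mathrm{MSE}(X)\le\mathrm{MSE}(S)$ for all $\Sigma>0$, then $\hat\lambda=0$ almost surely on $\{S<T\}$.*

## 5 Oracle inequality

The constant in Proposition 4 is conservative. We now use (3) as a fallback, and leave it only when held-out data show a clear benefit. The hold-out criterion is that of Bickel and Levina (2008). Boileau et al. (2023) prove oracle inequalities for it with bounded variates, which do not yield dominance.

Fix $T_0\succeq0$ with $\|T_0\|=1$, and a nonempty closed set $\mathcal A\subset[0,\infty)$ of permitted target scales. Put $a=\min\mathcal A$. The choice $\mathcal A=\{a\}$ is a fixed target, while $\mathcal A=[0,\infty)$ leaves the scale free. Let

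$$\Theta=\{(\lambda,\alpha):\lambda>0,\ \alpha\in\mathcal A,\ \lambda\alpha^2<1\}.$$

For $\theta=(\lambda,\alpha)$, write $X_\theta(S)$ for the root of (2) with target $\alpha T_0$.

For $t>0$, divide $\Theta$ into cells by two criteria. The first is which of $(0,1],(1,2],\dots,(n^3-1,n^3],(n^3,\infty)$ contains $nt\sqrt\lambda$. The second is the integer part of $n\alpha\sqrt\lambda$. Let $\Theta_t$ consist of one point, fixed in advance, from each nonempty cell. Given constants $K$ and $n_0\ge4$, the rule is as follows.

1. Put $\epsilon=[\|S\|/\operatorname{tr}(S)]^{1/2}$ and $k=\lceil n\epsilon^2/4\rceil$. Let $S'$ and $S''$ be the sample covariance matrices of the first $n-k$ and the last $k$ observations. Let $t$ be $\operatorname{tr}(S')$ rounded up to an integer power of two.
2. Let $\hat\theta$ maximize $\widehat D(\theta)=\|S'-S''\|_F^2-\|X_\theta(S')-S''\|_F^2$ over $\Theta_t$.
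3. Set $\widehat\Sigma_*=X_{\hat\theta}(S)$ if
$$\operatorname{tr}(S)>(1+n^{-1/4})pa\quad\text{and}\quad\widehat D(\hat\theta)>K\epsilon(\log n)^2[\operatorname{tr}(S)]^2/n .$$
Otherwise, and whenever $n<n_0$, let $\widehat\Sigma_*$ be the estimator of Proposition 4 with $T=aT_0$ and $c=1/(400\sqrt n)$.

In either case $\widehat\Sigma_*$ is an $\ell_2$-penalized estimator computed from the full sample.

**Proposition 6** *There are absolute constants $K$, $n_0$ and $C$ such that the following holds for all $n\ge2$, $p$, $T_0$, $\mathcal A$ and $\Sigma\succ0$.*

(i) $\mathrm{MSE}(\widehat\Sigma_*)<\mathrm{MSE}(S)$.

(ii) *If $\operatorname{tr}(\Sigma)\ge(1+2n^{-1/4})pa$, then, with effective rank $r=\operatorname{tr}(\Sigma)/\|\Sigma\|$,*

$$\mathrm{MSE}(\widehat\Sigma_*)\le\mathbb E\inf_{\theta\in\Theta}\|X_\theta(S)-\Sigma\|_F^2+\frac{C(\log n)^2}{\sqrt{\min(r,n)}}\,\mathrm{MSE}(S).$$

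The condition in (ii) always holds if $0\in\mathcal A$. The benchmark may use both $\Sigma$ and the data, so it is at least as good as every non-random pair in $\Theta$. The remainder is $o(1)\,\mathrm{MSE}(S)$ when $n\to\infty$ and $r/\log^4n\to\infty$, whatever the ratio $p/n$ or the condition number.

## 6 Conclusion

The $\ell_2$-penalized covariance matrix estimator was known to beat $S$ at a given $\Sigma$, for $p<n$, a constrained isotropic target and an unspecified penalty parameter. With the explicit choice (3) it beats $S$ at all $\Sigma$ simultaneously, for every target, dimension and sample size. Under the conditions of Proposition 6, this guarantee costs an asymptotically negligible fraction of $\mathrm{MSE}(S)$ relative to the best tuning in $\Theta$.

We have not optimized the constant $1/400$, nor evaluated $K$ and $n_0$. The oracle comparison does not cover $\lambda\|T\|^2\ge1$, a range that includes the cases where (2) has several roots.

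## Supplementary Material

Write $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$, $a=\|T\|$ and $Q(X)=X(X-T)X$. Let $s_1\ge\dots\ge s_p$ be the eigenvalues of $S$, with orthonormal eigenvectors $v_j$. Put $t_j=\operatorname{tr}(S^j)$ and $\bar s=t_1/p$.

On symmetric matrices, the derivative of $Q$ is

$$M_X[H]=H(X-T)X+XHX+X(X-T)H,$$

and it satisfies

$$\langle H,M_X[H]\rangle=2\|XH\|_F^2+\operatorname{tr}(XHXH)-2\langle TH,XH\rangle. \tag{4}$$

For an estimator of the form $S-G$,

$$\mathrm{MSE}(S)-\mathrm{MSE}(S-G)=2\,\mathbb E\langle S-\Sigma,G\rangle-\mathbb E\|G\|_F^2. \tag{5}$$

### A Proof of Lemma 1

The middle term of (4) is at least $-\|XH\|_F^2$, and it is nonnegative if $X\succeq0$. Completing the square shows that (4) is at least $-a^2\|H\|_F^2$ in general, and at least $-\frac12a^2\|H\|_F^2$ if $X\succeq0$. Integration along a segment shows that $\Psi(X)=X+\lambda Q(X)$ satisfies

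$$\langle\Psi(X)-\Psi(X'),X-X'\rangle\ge(1-\lambda a^2)\|X-X'\|_F^2 .$$

For $X,X'\succeq0$ the constant may be replaced by $\frac12$. Thus $\Psi$ is injective and proper with invertible derivative, hence a diffeomorphism of the symmetric matrices. The implicit function theorem gives smoothness in the parameters.

If $S\succ0$, then (1) tends to $-\infty$ at the boundary of the cone and at infinity. So a maximizer exists, and it solves (2). Continuity in $S$ completes (i), and (iii) follows from the display.

For (ii), let $v$ be a unit eigenvector of $X$ with eigenvalue $x=\|X\|$. Then

$$\|S\|\ge v^\top Sv\ge x+\lambda x^2(x-a), \tag{6}$$

so $x>a$ implies $x\le\|S\|$. ∎

### B Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Put $m=\max(s_1,a)$ and $G=S-X=\lambda Q(X)$. Lemma 1 gives $\|G\|\le\lambda m^3$, and hence $\|G-\lambda Q(S)\|\le3\lambda^2m^5$. By (5) the reduction in MSE is $2\lambda\mathbb E\langle S-\Sigma,Q(S)\rangle+\mathcal O(\lambda^2)$. With $E=S-\Sigma$, it remains to show that $\mathbb E(SES)=B$ and $\mathbb E\operatorname{tr}(ES^3)=a_2^*$.

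The matrix $E$ is the average of the independent centered matrices $E_i=Y_iY_i^\top-\Sigma$. For symmetric $A$, Isserlis' formula gives

$$\mathbb E(E_1AE_1)=\Sigma A\Sigma+\operatorname{tr}(A\Sigma)\Sigma,\qquad \mathbb E(|Y_1|^4Y_1Y_1^\top)=8\Sigma^3+4\tau_1\Sigma^2+(\tau_1^2+2\tau_2)\Sigma .$$

Therefore

$$V:=\mathbb EE_1^2=\Sigma^2+\tau_1\Sigma,\qquad U:=\mathbb EE_1^3=4\Sigma^3+2\tau_1\Sigma^2+(\tau_1^2+\tau_2)\Sigma,$$

and $\mathbb E\operatorname{tr}(E_1E_2E_1E_2)=3\tau_4+\tau_2^2$. Substituting $S=\Sigma+E$ yields $\mathbb E(SES)=2\Sigma V/n+U/n^2=B$ and

$$
\begin{aligned}
n^3\mathbb E\operatorname{tr}(ES^3)={}&n^2(3\tau_4+2\tau_1\tau_3+\tau_2^2)+3n\operatorname{tr}(\Sigma U)\\
&+(n-1)[2\operatorname{tr}(V^2)+3\tau_4+\tau_2^2]+\mathbb E\operatorname{tr}(E_1^4).
\end{aligned}
$$

This quadratic in $n$ has the same two leading coefficients as $n^3a_2^*$. Its value at $n=1$ is

$$\mathbb E|Y_1|^8-\mathbb E(|Y_1|^4Y_1^\top\Sigma Y_1)=\tau_1^4+11\tau_1^2\tau_2+10\tau_2^2+28\tau_1\tau_3+40\tau_4,$$

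which agrees too. ∎

*Proof of Proposition 3.* Inequality (6) holds for every nonnegative definite root, so $\|X\|\le a+(s_1/\lambda)^{1/3}$. Take $\Sigma=z\Sigma_0$, where $\Sigma_0\succ0$ satisfies $[\operatorname{tr}(\Sigma_0)]^2<2\operatorname{tr}(\Sigma_0^2)$. As $z\to\infty$, $z^{-2}\mathrm{MSE}(X)\to\operatorname{tr}(\Sigma_0^2)$, uniformly over the choice of root. On the other hand, $z^{-2}\mathrm{MSE}(S)$ is a constant below $3\operatorname{tr}(\Sigma_0^2)/n$. ∎

### C Two auxiliary lemmas

Write $\Sigma=\sum_{l=1}^pu_lu_l^\top$. Let $\sum_H$ denote summation over the $np$ matrices $H=(u_lY_i^\top+Y_iu_l^\top)/\sqrt{2n}$. For symmetric $A$ and $A'$, multiplying out gives

$$
\begin{aligned}
\textstyle\sum_H\operatorname{tr}(HAH)&=\operatorname{tr}\{\Sigma[\tfrac12t_1A+\tfrac12\operatorname{tr}(SA)I+SA]\},\\
\textstyle\sum_H\operatorname{tr}(SHSH)&=\operatorname{tr}[\Sigma(t_2S+S^3)],\\
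\textstyle\sum_H\langle H,A\rangle\langle H,A'\rangle&=2\operatorname{tr}(\Sigma ASA').
\end{aligned} \tag{7}
$$

The first lemma is a form of the Stein–Haff identity (Haff 1979; Stein 1981).

**Lemma 7** *Let $F(S)$ be symmetric and almost surely differentiable in $S$, with derivative $F'$. As a function of the data, let it be locally Lipschitz with a polynomially bounded gradient. Then $n\,\mathbb E\langle S-\Sigma,F\rangle=\mathbb E\sum_H\langle H,F'[H]\rangle$.*

*Proof.* Write $Y_i=\sum_lZ_{il}u_l$ with independent standard normal $Z_{il}$. Then $\partial S/\partial Z_{il}=\sqrt{2/n}\,H$. Integration by parts gives

$$\mathbb E(Z_{il}u_l^\top FY_i)=\mathbb E(u_l^\top Fu_l)+\mathbb E\langle H,F'[H]\rangle.$$

Sum over $i$ and $l$. ∎

The right-hand side of this identity still contains $\Sigma$, and for our estimator the sum need not be positive at every sample. The next lemma, proved by a standard rearrangement device, supplies a term that compensates for this.

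**Lemma 8** *If $w\ge0$ is a bounded measurable function of the eigenvalues of $S$, then $\mathbb E\{w\operatorname{tr}[\Sigma(S-\bar sI)]\}\ge0$.*

*Proof.* After a rotation, $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ and

$$\operatorname{tr}[\Sigma(S-\bar sI)]=p^{-1}\sum_{j<l}(\sigma_j-\sigma_l)(S_{jj}-S_{ll}).$$

Interchanging variates $j$ and $l$ preserves $w$ and Lebesgue measure. It turns the density $f$ of the data into $\tilde f$, where $\log(f/\tilde f)=n(\sigma_j-\sigma_l)(S_{jj}-S_{ll})/(2\sigma_j\sigma_l)$. The $(j,l)$ term therefore contributes

$$\frac1{2p}\int w\,(\sigma_j-\sigma_l)(S_{jj}-S_{ll})(f-\tilde f)\ge0 .\qquad∎$$

### D Proof of Proposition 4

Put $\gamma=c/n$, $\beta=\gamma(s_1+2a)^{-3}$ and $\lambda=\hat\lambda_c=\beta(t_1-pa)_+$. Let $X=\widehat\Sigma(\lambda,T)$, and define

$$G=S-X=\lambda Q(X),\qquad W=t_1S^2+t_3I,\qquad \kappa=\gamma\lambda t_3(t_1-pa)_+/t_1 .$$

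Almost surely $s_1$ is simple and $\bar s\ne a$. On $\{\bar s>a\}$, implicit differentiation of (2) gives

$$G'[H]=H-R[H]+\langle\nabla\lambda,H\rangle R[Q(X)],\qquad \nabla\lambda=\beta I-\frac{3\lambda}{s_1+2a}v_1v_1^\top,$$

where $R=(\mathrm{id}+\lambda M_X)^{-1}$.

Set $G$ and $\kappa$ equal to zero at $S=0$. Both are then continuous in the data and locally Lipschitz away from the origin. Their derivatives in $S$ are homogeneous of degree zero in $(S,T)$ and bounded. Lemma 7 thus applies to $G$ and to $\kappa I$.

The core of the proof is the almost sure inequality

$$J:=\sum_H\langle H,G'[H]\rangle\ge(\tfrac14-72c)\,\lambda\operatorname{tr}(\Sigma W)+w\operatorname{tr}[\Sigma(S-\bar sI)], \tag{8}$$

where $w=[\lambda(\frac12at_1+a^2)+2\beta a\bar s^2]\,1\{\bar s>a\}$. This weight satisfies the assumptions of Lemma 8.

Both sides of (8) vanish if $\bar s<a$, so let $\bar s>a$. Rescale the data and $T$ so that $S$ and $T$ are multiplied by a common factor, keeping $\Sigma$ fixed. Both sides of (8) are multiplied by that factor, so we may assume $s_1=1$. Then

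$$a<1,\quad t_j\ge1,\quad \beta,\lambda\le c,\quad 0\preceq X\preceq I,\quad\|X-T\|\le1,\quad W\succeq I.$$

Sum the identities $s(s-a)=(s-a)^2+a(s-a)$ and $s^2(s-a)=(s-a)^2(s+a)+a^2(s-a)$ over the eigenvalues. As $\bar s>a$, we obtain

$$t_2-at_1\ge(1-a)^2,\qquad t_3-at_2\ge(1-a)^2,\qquad\text{and hence}\quad a^2t_1\le t_3. \tag{9}$$

**Step 1: the linear part.** Let

$$J_0=\lambda\sum_H\langle H,M_S[H]\rangle+2\operatorname{tr}[\Sigma Q(S)S\nabla\lambda].$$

We show that

$$J_0\ge\tfrac14\lambda\operatorname{tr}(\Sigma W)+w\operatorname{tr}[\Sigma(S-\bar sI)]. \tag{10}$$

Put $P=2S^2-TS-ST$. For $z>0$,

$$2z(TS+ST)=(S+zI)T(S+zI)-(S-zI)T(S-zI)\preceq a(S+zI)^2. \tag{11}$$

The choice $z=a$ gives $P\succeq\frac32S^2-aS-\frac12a^2I$, which is also true if $a=0$. By (4), $\langle H,M_S[H]\rangle=\operatorname{tr}(HPH)+\operatorname{tr}(SHSH)$. Applying (7) and collecting terms,

$$\sum_H\langle H,M_S[H]\rangle\ge\operatorname{tr}[\Sigma\,\ell(S)]+(\tfrac12at_1+a^2)\operatorname{tr}[\Sigma(S-aI)], \tag{12}$$

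where

$$
\begin{aligned}
\ell(s)&=\tfrac34t_1s^2+\tfrac14t_3+(t_2-at_1)s+\tfrac12(t_3-at_2)+\chi(s),\\
\chi(s)&=\tfrac52s^3-as^2-\tfrac32a^2s+a^3 .
\end{aligned}
$$

For $s\ge0$ the arithmetic–geometric mean inequality gives $as^2\le\frac23s^3+\frac13a^3$ and $\frac32a^2s\le\frac98s^3+\frac23a^3$. Hence $\chi(s)\ge0$. In (12) we may replace $S-aI$ by the smaller matrix $S-\bar sI$.

The term $\beta I$ of $\nabla\lambda$ contributes $\beta\operatorname{tr}(\Sigma SPS)$ to $J_0$. Let $\rho=a/\bar s$. Then (11) with $z=\bar s$ gives

$$SPS\succeq2(1-\rho)S^4+\tfrac12\rho S^2(3S+\bar sI)(S-\bar sI)\succeq2(1-\rho)S^4+2a\bar s^2(S-\bar sI). \tag{13}$$

The second inequality holds because $s^2(3s+\bar s)$ increases in $s\ge0$. Note that $\beta(1-\rho)=\lambda/t_1$.

For the rank-one term of $\nabla\lambda$, take a vector $u$ and write $Su=y+y'$, with $y=(v_1^\top u)v_1$ and $y'\perp v_1$. Then

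$$(y+y')^\top Ty=(y+\tfrac12y')^\top T(y+\tfrac12y')-\tfrac14y'^\top Ty'\ge-\tfrac14a|y'|^2 .$$

Consequently,

$$(u^\top Q(S)v_1)(v_1^\top u)=|y|^2-(y+y')^\top Ty\le(v_1^\top u)^2+\tfrac14a\sum_{j\ge2}s_j^2(v_j^\top u)^2. \tag{14}$$

Sum (14) over $u=u_1,\dots,u_p$ and combine the result with (12) and (13). This gives

$$J_0\ge\lambda\sum_je_j\,v_j^\top\Sigma v_j+w\operatorname{tr}[\Sigma(S-\bar sI)],$$

with

$$e_1=\ell(1)+\frac2{t_1}-\frac6{1+2a},\qquad e_j=\ell(s_j)+\frac{2s_j^4}{t_1}-\frac{3as_j^2}{2(1+2a)}\quad(j\ge2).$$

For $j\ge2$ the subtracted term is at most $\frac12s_j^2\le\frac12t_1s_j^2$, so (9) yields $e_j\ge\frac14(t_1s_j^2+t_3)$. For $j=1$, use (9) and $\frac12t_1+2/t_1\ge2$:

$$e_1-\tfrac14(t_1+t_3)\ge2+\tfrac32(1-a)^2+\chi(1)-\frac6{1+2a}=a^3+\frac{8a(1-a)}{1+2a}\ge0 .$$

This proves (10).

**Step 2: the nonlinear part.** Fix $H$, and put $h=\|SH\|_F$, $h'=\|XH\|_F$ and $d=a\|H\|_F$. From $S-X=\lambda X(X-T)X$ we get $\|(S-X)H\|_F\le\lambda h'$, and so $h'\le h/(1-\lambda)$. By (4),

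$$|\langle H,(M_X-M_S)[H]\rangle|\le\lambda h'(3h+3h'+2d).$$

Next, $\mathrm{id}-R=\lambda M_X-\lambda^2M_XRM_X$. We have $\|M_X[H]\|_F\le3h'+2d$. The adjoint

$$M_X^*[H]=(X-T)XH+XHX+HX(X-T)$$

has Frobenius norm at most $3h'$. By Section A, $R$ expands the Frobenius norm by a factor of at most $(1-\lambda)^{-1}$. Together these bounds give

$$\langle H,H-R[H]\rangle-\lambda\langle H,M_S[H]\rangle\ge-\frac{\lambda^2(15h^2+8dh)}{(1-\lambda)^3}\ge-\lambda^2(20h^2+5d^2).$$

By (7), (9) and $S^3\preceq\frac12W$,

$$\sum_Hh^2=\operatorname{tr}[\Sigma(\tfrac12W+S^3)]\le\operatorname{tr}(\Sigma W),\qquad\sum_Hd^2=a^2\operatorname{tr}[\Sigma(t_1I+S)]\le2\operatorname{tr}(\Sigma W).$$

This part of $J-J_0$ is therefore at least $-30c\lambda\operatorname{tr}(\Sigma W)$.

By (7), the remaining part is $2\operatorname{tr}\{\Sigma(R[Q(X)]-Q(S))S\nabla\lambda\}$. In the spectral norm, $\|Q(X)\|\le1$, and $\|M_Z[H]\|\le3\|H\|$ whenever $0\preceq Z\preceq I$. The Neumann series for $R$ and the mean value inequality give

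$$\|R[Q(X)]-Q(S)\|\le\frac{3\lambda}{1-3\lambda}+3\lambda\le7\lambda .$$

As $\|\nabla\lambda\|\le3c$, this part is at least $-42c\lambda\operatorname{tr}(\Sigma)\ge-42c\lambda\operatorname{tr}(\Sigma W)$. With (10), this proves (8).

**Step 3: the quadratic term.** Still with $s_1=1$, we have $|Xu|\le|Su|/(1-\lambda)$ for every vector $u$. The ordered eigenvalues of $X$ are thus at most $s_j/(1-\lambda)$, and

$$\|G\|_F^2\le\lambda^2\operatorname{tr}(X^4)\le\lambda^2\operatorname{tr}(X^3)\le1.01\lambda^2t_3 .$$

We now drop the normalization. Since $t_1\kappa=\lambda^2(s_1+2a)^3t_3$, it follows that

$$\|G\|_F^2\le1.01\lambda^2s_1^3t_3\le1.01\,t_1\kappa. \tag{15}$$

On $\{\bar s>a\}$ we have $\kappa\le\gamma\lambda t_3$ and

$$S\nabla\kappa=\kappa\Big[\frac{2S}{t_1-pa}+\frac{3S^3}{t_3}-\frac S{t_1}-\frac{3s_1v_1v_1^\top}{s_1+2a}\Big]\preceq5\gamma\lambda t_3I .$$

Lemma 7 with $F=\kappa I$, together with (7), gives

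$$\mathbb E(t_1\kappa)=\tau_1\mathbb E\kappa+\tfrac2n\mathbb E\operatorname{tr}(\Sigma S\nabla\kappa)\le11\gamma\tau_1\mathbb E(\lambda t_3).$$

Hence $n\,\mathbb E\|G\|_F^2\le12c\,\tau_1\mathbb E(\lambda t_3)$.

Lemmas 7 and 8, inequality (8) and $W\succeq t_3I$ give $n\,\mathbb E\langle S-\Sigma,G\rangle\ge(\frac14-72c)\tau_1\mathbb E(\lambda t_3)$. By (5), the reduction in MSE is at least

$$n^{-1}(\tfrac12-156c)\,\tau_1\mathbb E(\lambda t_3),$$

and $\frac12-156c\ge0.11$. The expectation is positive because $\mathbb P(t_1>pa)>0$. ∎

### E Proof of Proposition 5

We use the information inequality in the manner of Hodges and Lehmann (1951). Write $\sigma$ for $\Sigma$. Equation (2) reads $S-a=(X-a)(1+\hat\lambda X^2)$, so $X$ lies between $S$ and $a$. Moreover, $X>S$ if $0<S<a$ and $\hat\lambda>0$.

Let $b(\sigma)=\mathbb E(X-S)$ be the bias. The Cramér–Rao bound and the hypothesis give

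$$b^2+2\sigma^2(1+b')^2/n\le2\sigma^2/n .$$

So $b'\le0$ and $b(0+)=0$, whence $b\le0$.

Suppose that $\mathbb P(\hat\lambda>0,\,S<a)>0$. Then there are $a'<a$ and $\delta>0$ for which the set of samples with $S\le a'$ and $X-S\ge\delta$ has positive Lebesgue measure. Hence, for some $C'>0$ that does not depend on $\sigma$,

$$b(\sigma)\ge C'\sigma^{-n/2}e^{-na'/(2\sigma)}-\mathbb E(S\,1\{S>a\}).$$

As $\sigma\downarrow0$, the last term is $\mathcal O(e^{-na''/(2\sigma)})$ for every $a''<a$. So $b(\sigma)>0$ for small $\sigma$, a contradiction. ∎

### F Proof of Proposition 6

We first check that the grid is fine enough.

**Lemma 9** *Let $S'\succeq0$ with $\operatorname{tr}(S')\le t$. If $\theta$ and $\theta'$ lie in the same cell, then $\|X_\theta(S')-X_{\theta'}(S')\|_F\le18t/n$.*

*Proof.* By scaling, take $t=1$. With $\nu=\sqrt\lambda$ and $\vartheta=\alpha\sqrt\lambda\in[0,1)$, equation (2) becomes

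$$X+\nu^2X^3-\nu\vartheta XT_0X=S' .$$

The inequality $2\nu x^2\le x+\nu^2x^3$ and the trace of this equation give

$$2\nu\operatorname{tr}(X^2)\le\operatorname{tr}(X)+\nu^2\operatorname{tr}(X^3)\le1+\nu\operatorname{tr}(X^2).$$

So $\nu\operatorname{tr}(X^2)\le1$ and $\operatorname{tr}(X)\le2$. If $\nu>n^2$, then $\|X\|_F\le1/n$, which settles the unbounded cells.

By Section A, the inverse of the derivative of $\Psi$ at $X\succeq0$ has norm at most 2. Thus, on $(0,\infty)\times[0,1)$,

$$\|\partial_\nu X\|_F\le2[2\nu\operatorname{tr}(X^3)+\operatorname{tr}(X^2)]\le16,\qquad\|\partial_\vartheta X\|_F\le2\nu\operatorname{tr}(X^2)\le2 .$$

Each remaining cell lies in a square of side $1/n$ in these coordinates. ∎

For $n<n_0$, both claims follow from Proposition 4 once $C$ is large enough. Let $n\ge n_0$, where $n_0$ is a sufficiently large absolute constant. Put $L=\log n$, and write $\lesssim$ for inequality up to an absolute constant.

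Choose units such that $\mu:=\operatorname{tr}(\Sigma)=\sqrt n$, so that $1\le\mathrm{MSE}(S)\le2$. This is harmless, as we only use that $t$ is a function of $S'$ with $\operatorname{tr}(S')\le t\le2\operatorname{tr}(S')$. Note that $n^{-1/2}\le\epsilon\le1$, that $\epsilon^2/4\le k/n\le2\epsilon^2$, and that $k\le n/2$.

**Step 1: a good event.** A polynomial $F$ of degree at most two in Gaussian variables satisfies $\|F\|_{L^q}\le(q-1)\|F\|_{L^2}$ for $q\ge2$ (Janson 1997, Theorem 5.10). By Minkowski's inequality this extends to the Frobenius norm of a matrix of such polynomials. Markov's inequality with $q=16L$ shows that this norm is at most $16eL$ times its root mean square, except with probability $n^{-16}$.

We apply this to the following quantities:

- $t_1-\mu$ and $S-\Sigma$, whose mean squares are at most 2;
- $u^\top Su/\|\Sigma\|-1$ for a leading unit eigenvector $u$ of $\Sigma$, whose mean square is $2/n$;
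- $S-S'$ for each fixed $k\le n/2$, whose mean square is $(\frac1{n-k}-\frac1n)(\tau_1^2+\tau_2)\le4k/n$;
- $\langle S''-\Sigma,\widetilde G_\theta\rangle$ with $\widetilde G_\theta=S'-X_\theta(S')$, for each fixed $k\le n/2$ and each $\theta\in\Theta_t$. Given $S'$, its mean square is at most $2\|\Sigma\|^2\|\widetilde G_\theta\|_F^2/k$.

These are at most $n^6$ bounds. They hold together on an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le n^{-10}$, and so also for the data-dependent $k$. On $\mathcal E$ we have $\mu/2\le t_1\le2\mu$ and $\|\Sigma\|\le2s_1\le4\sqrt n\,\epsilon^2$. Therefore, on $\mathcal E$,

$$\|S-\Sigma\|_F\lesssim L,\qquad\|S-S'\|_F\lesssim L\epsilon,\qquad|\langle S''-\Sigma,\widetilde G_\theta\rangle|\lesssim L\epsilon\|\widetilde G_\theta\|_F\quad(\theta\in\Theta_t). \tag{16}$$

Lemma 1(iii), applied with the zero matrix, bounds the loss of $\widehat\Sigma_*$ by $(2t_1+\mu)^2$. By the Cauchy–Schwarz inequality,

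$$\mathbb E[(2t_1+\mu)^21_{\mathcal E^c}]\lesssim n^{-4}. \tag{17}$$

**Step 2: accuracy of the hold-out criterion.** Let

$$D(\theta)=\|S-\Sigma\|_F^2-\|X_\theta(S)-\Sigma\|_F^2 .$$

Define $D_0$ and $D_*$ likewise for the fallback estimator and for $\widehat\Sigma_*$. We work on $\mathcal E$ and put $\delta=L^2\epsilon$.

With $G_\theta=S-X_\theta(S)$, Lemma 1(iii) gives $\|G_\theta-\widetilde G_\theta\|_F\lesssim L\epsilon$. For $\theta\in\Theta_t$,

$$
\begin{aligned}
\widehat D(\theta)-D(\theta)={}&2\langle\Sigma-S'',\widetilde G_\theta\rangle+2\langle S'-S,\widetilde G_\theta\rangle\\
&+\langle2(S-\Sigma)-G_\theta-\widetilde G_\theta,\ \widetilde G_\theta-G_\theta\rangle .
\end{aligned}
$$

By (16), the absolute value of this difference is $\lesssim L\epsilon(L+\|\widetilde G_\theta\|_F)$.

If $\widehat D(\theta)\ge0$, then $\|\widetilde G_\theta\|_F^2\le2\langle S'-S'',\widetilde G_\theta\rangle\lesssim L\|\widetilde G_\theta\|_F$. If $D(\theta)\ge0$, then $\|G_\theta\|_F\le2\|S-\Sigma\|_F$. In both cases $\|\widetilde G_\theta\|_F\lesssim L$.

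For the fallback estimator, (15) and $t_3\le ns_1^3$ give $\|G\|_F^2\le1.01c^2t_1^2/n\le\epsilon^2$. So there is an absolute constant $C_1$, independent of $K$, such that on $\mathcal E$

$$|\widehat D(\theta)_+-D(\theta)_+|\le C_1\delta\quad(\theta\in\Theta_t),\qquad|D_0|\le C_1\delta. \tag{18}$$

Take $K=8C_1$. The acceptance threshold for $\widehat D(\hat\theta)$ then lies between $2C_1\delta$ and $32C_1\delta$. If $\hat\theta$ is accepted, (18) gives $D(\hat\theta)>C_1\delta\ge D_0$. Hence $D_*\ge D_0$ on $\mathcal E$.

**Step 3: proof of (i).** Put $x=pa$, $\eta=n^{-1/4}$ and $\mathcal F=\{t_1>(1+\eta)x\}$. Outside $\mathcal F$ the fallback is used, so

$$\mathbb ED_*\ge\mathbb ED_0-\mathbb E[(2t_1+\mu)^21_{\mathcal F\setminus\mathcal E}]. \tag{19}$$

Where $\hat\lambda_c>0$ we have $t_3\ge(s_1+2a)^3/27$. Proposition 4 therefore gives

$$\mathbb ED_0\gtrsim n^{-2}\,\mathbb E(t_1-x)_+ .$$

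Let $z=\eta x/2$ and $y=x+z$. If $y<\mu+3$, then $\mu-x\ge(\mu\eta/2-3)/(1+\eta/2)\ge1$. Jensen's inequality gives $\mathbb ED_0\gtrsim n^{-2}$, and the right-hand side of (19) is positive by (17).

Now let $y\ge\mu+3$, so that $x\ge\mu/2$ and $z\ge n^{1/4}/4$. The variable $t_1$ is a sum of independent multiples of $\chi_n^2$ variables, whose densities are log-concave. Log-concavity is preserved by convolution and passes to the survival function $\bar F$ of $t_1$ (Prékopa 1973). Chebyshev's inequality gives $\bar F(\mu+3)/\bar F(\mu-3)\le2/7<e^{-1}$. Concavity of $\log\bar F$ then yields

$$\bar F(y+v)\le e^{-v/6}\bar F(y)\qquad(v\ge0).$$

As $\mathcal F=\{t_1>y+z\}$, integration of this tail bound gives

$$\mathbb E[(2t_1+\mu)^21_{\mathcal F}]\lesssim x^2e^{-z/6}\bar F(y)=4\sqrt n\,z^2e^{-z/6}\bar F(y).$$

On the other hand, $\mathbb ED_0\gtrsim n^{-2}z\bar F(y)$. The ratio of the two bounds is $\lesssim n^{5/2}ze^{-z/6}$, which tends to zero uniformly over $z\ge n^{1/4}/4$. So the right-hand side of (19) is positive in this case too.

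**Step 4: proof of (ii).** The hypothesis gives $\mu-(1+\eta)x\ge n^{1/4}/3$. Since $|t_1-\mu|\lesssim L$ on $\mathcal E$, we have $\mathcal E\subset\mathcal F$. Whether or not $\hat\theta$ is accepted, (18) shows that on $\mathcal E$

$$D_*\ge\widehat D(\hat\theta)_+-33C_1\delta\ge\max_{\theta\in\Theta_t}D(\theta)_+-34C_1\delta .$$

Take $\theta\in\Theta$ with $D(\theta)\ge0$, and let $\theta'\in\Theta_t$ represent its cell. As $t\le4t_1\le8\sqrt n$, Lemmas 1 and 9 give

$$\|X_\theta(S)-X_{\theta'}(S)\|_F\le4\|S-S'\|_F+18t/n\lesssim L\epsilon .$$

Also $\|X_\theta(S)-\Sigma\|_F\le\|S-\Sigma\|_F\lesssim L$, so $D(\theta)-D(\theta')\lesssim\delta$. It follows that $\sup_\Theta D-D_*\lesssim\delta$ on $\mathcal E$.

Koltchinskii and Lounici (2017) prove that $\mathbb E\|S-\Sigma\|\lesssim\|\Sigma\|\max(\sqrt{r/n},r/n)$ for Gaussian samples. Consequently,

$$\mathbb E(\epsilon1_{\mathcal E})\le(2\,\mathbb E\|S\|/\mu)^{1/2}\lesssim\min(r,n)^{-1/2}.$$

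Together with (17) and $\mathrm{MSE}(S)\ge1$, this proves (ii). ∎

## References

Bickel PJ, Levina E (2008) Covariance regularization by thresholding. Ann Stat 36:2577–2604

Boileau P, Hejazi NS, van der Laan MJ, Dudoit S (2023) Cross-validated loss-based covariance matrix estimator selection in high dimensions. J Comput Graph Stat 32:601–612

Casella G (1980) Minimax ridge regression estimation. Ann Stat 8:1036–1056

Haff LR (1979) An identity for the Wishart distribution with applications. J Multivar Anal 9:531–544

Haff LR (1980) Empirical Bayes estimation of the multivariate normal covariance matrix. Ann Stat 8:586–597

Hodges JL, Lehmann EL (1951) Some applications of the Cramér–Rao inequality. In: Proceedings of the second Berkeley symposium on mathematical statistics and probability, pp 13–22

James W, Stein C (1961) Estimation with quadratic loss. In: Proceedings of the fourth Berkeley symposium on mathematical statistics and probability, vol 1, pp 361–379

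Janson S (1997) Gaussian Hilbert spaces. Cambridge University Press, Cambridge

Koltchinskii V, Lounici K (2017) Concentration inequalities and moment bounds for sample covariance operators. Bernoulli 23:110–133

Kubokawa T, Inoue A (2014) Estimation of covariance and precision matrices under scale-invariant quadratic loss in high dimension. Electron J Stat 8:130–158

Ledoit O, Wolf M (2004) A well-conditioned estimator for large-dimensional covariance matrices. J Multivar Anal 88:365–411

Prékopa A (1973) On logarithmic concave measures and functions. Acta Sci Math (Szeged) 34:335–343

Stein CM (1981) Estimation of the mean of a multivariate normal distribution. Ann Stat 9:1135–1151

Strawderman WE (1978) Minimax adaptive generalized ridge regression estimators. J Am Stat Assoc 73:623–627

Theobald CM (1974) Generalizations of mean square error applied to ridge regression. J R Stat Soc Ser B 36:103–106

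van Wieringen WN (2017) On the mean squared error of the ridge estimator of the covariance and precision matrix. Stat Probab Lett 123:88–92

van Wieringen WN, Leday GGR (2024) Ridge-type covariance and precision matrix estimators of the multivariate normal distribution. Stat Pap 65:5835–5849

Yue MC, Rychener Y, Kuhn D, Nguyen VA (2024) A geometric unification of distributionally robust covariance estimators: shrinking the spectrum by inflating the ambiguity set. arXiv:2405.20124
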